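# The critical team size for multi-agent search of a moving target under noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single noisy sensor can find a stationary target, given enough time. We show that finding and following a moving target requires a minimum number of agents, and we determine its exact exponential rate. A target performs a random walk on a planar grid of $n$ cells, and $d$ agents take noisy binary readings at distinct cells. Let $\Lambda$ be the target's move probability divided by the signal-to-noise ratio of one reading. The critical team size is $\exp(2\pi\Lambda+O(\sqrt{\Lambda\log\Lambda}))$ as $\Lambda\to\infty$. Above this size, agents that move one cell per step find the target in time $O(n)$. At every later time they locate it, with any prescribed confidence, within a set whose size does not depend on $n$. Below this size, no adaptive policy can keep track of the target, even if the agents teleport. Merely detecting the target then takes time of order $n^2$, which motionless sensors also achieve.

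*Keywords:* Adaptive sensing, Multi-agent search, Tracking, Phase transitions

## 1. INTRODUCTION

Search teams are often sent after things that move, such as an animal, a drifting raft or a lost hiker. When the agents carry cheap sensors, a cell must be sensed many times before its label can be trusted, and the target may leave in the meantime. The designer of such a team needs to know whether good coordination can make up for poor sensing and, if not, how many agents to deploy. In this paper, we determine *how many noisy agents are needed to find a randomly moving target and keep track of it.*

For stationary targets, bandit methods give finite-time guarantees (Locatelli et al., 2016; Rolf et al., 2021). Thaker et al. (2023) study $d$ agents that occupy distinct cells and receive Bernoulli readings. They bound the completion time, the economic cost, and the *priority labeling time*, by which the interesting cells have been labeled. In their setting every team eventually succeeds, and more agents only make the search faster. They leave two issues open: hard limits on the agents' motion, and environments that change over time.

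We treat both issues for a target that performs a random walk. A natural strategy is to scan the grid, follow up on promising readings, and search nearby whenever the target is lost. On the plane, this leads to a close race. In time $t$ a lost target spreads over an area of order $t$, and the team also inspects an area of order $t$. We prove that the race has a phase transition. Large teams win it at every scale, while small teams lose it under every policy. The critical team size is exponential in the inverse signal-to-noise ratio.

Other work on moving targets uses different models of motion or sensing. The closest is by Castro and Tánczos (2019), who study adaptive detection when targets jump to uniformly random cells. They focus on horizons comparable to the time needed to meet a target once. Newstadt et al. (2014) design sensing allocations for sparse dynamic targets, and Kaspi et al. (2016) locate a target of constant velocity by querying regions. When *every* cell is observed at every step, Arias-Castro et al. (2008) give detection thresholds for hidden paths, and Kim and Lamacraft (2024) and McCulloch and Nahum (2026) analyze tracking with the methods of statistical physics. To our knowledge, no threshold was known for a fixed number of controlled sensors on an arbitrarily large grid.

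We borrow two ideas. Our local test uses the multilinear statistic, and its expansion into signal and noise, that Berger and Lacoin (2017) developed for the directed polymer. The constant in our threshold has the same origin as theirs. Our use of increasingly demanding confirmations follows distilled sensing (Haupt et al., 2011).

This paper contributes: 1) an impossibility theorem that covers all adaptive policies, based on a quadratic form that controls every placement of $d$ sensors at once, and 2) a multi-scale algorithm that respects the agents' motion limits, finds the target in linear time, and then follows it indefinitely. The two results agree in the leading constant of the exponent. We also show that the exponential team size is caused by the rule that agents occupy distinct cells, and that no finite team suffices in three dimensions.

## 2. PROBLEM FORMULATION

The environment is the periodic grid $\mathcal G=(\mathbb Z/N\mathbb Z)^2$, with $n=N^2$ cells and sup-distance $|\cdot|$.

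*Model of the target:* The initial cell $X_0$ is uniform on $\mathcal G$. At each step, the target moves to a uniformly chosen one of its four neighbors with probability $v\in(0,1/2]$, and otherwise stays in place.

*Model of the sensors:* At each step $t\ge1$, the agents occupy a set $\mathbf a_t$ of $d$ *distinct* cells. Each agent receives a conditionally independent Bernoulli reading, with mean $\mu_1$ at $X_t$ and $\mu_0$ elsewhere. We assume $\mu_0\in[0.1,0.9]$ and $\mu_0<\mu_1<1$, and define

$$\kappa=\frac{(\mu_1-\mu_0)^2}{\mu_0(1-\mu_0)}\le 9,\qquad \Lambda=\frac v\kappa. \tag{1}$$

Thus $\Lambda$ is roughly the number of moves the target makes while a sensor collects one informative batch of readings. We write $\mathbb P$ for the law with the target present, and $\mathbb P_0$ for the law with no target.

**Definition 1.** (Search policy). A policy $\pi$, possibly randomized, selects $\mathbf a_t$ from the readings before step $t$. It selects a *keep set* $\mathcal K(t)\subseteq\mathcal G$ from the readings up to step $t$. It has *resolution* $m$ if $|\mathcal K(t)|\le m$ always. It is *local* if, after the initial placement, each agent crosses at most one grid edge per step.

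Policies may depend on all the model parameters.

*Performance metrics:* Fix $\delta\in(0,1/3]$. We use three criteria.

(1) The *labeling error* criterion asks that an empty grid raise no alarm:
$$\mathbb P_0[\mathcal K(t)\ne\emptyset\text{ for some }t]\le\delta. \tag{2}$$

(2) The *priority labeling time* is the time from which the target's current cell is reliably labeled:
$$L(\pi)=\inf\{t_0:\ \mathbb P[X_t\notin\mathcal K(t)]\le\delta\text{ for every }t\ge t_0\}. \tag{3}$$

(3) The *detection time* $T_\pi$ is the least $t$ for which some test on the history up to step $t$ distinguishes $\mathbb P$ from $\mathbb P_0$ with both error probabilities at most $\delta$. Under (2), $T_\pi\le L(\pi)$.

**Definition 2.** (Critical team size). Let $d_c$ be the least $d$ with the following property. For each $\delta$ there is an $m$ such that, for all large $N$, some $d$-agent policy of resolution $m$ has $L(\pi)<\infty$.

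We address two problems.

**Problem 1.** With as few agents as possible, construct a local policy that satisfies (2), has resolution independent of $n$, and has $L(\pi)=O(n)$.

**Problem 2.** Determine $d_c$, and determine what a smaller team can achieve.

**Remark 1.** Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. A constant $C_\delta$ depends only on $\delta$.

## 3. PROPOSED SOLUTION

Algorithm 1 solves Problem 1. It has two layers. The first combines many weak sensors into one reliable coarse sensor, which we call a *probe*. The second uses the probe to find and follow the target.

For the first layer, $\ell^2$ agents stand still on an $\ell\times\ell$ square $Q$. Let $Y(t,x)$ be the reading at cell $x$ and step $t$, and put
$$\xi(t,x)=\frac{Y(t,x)-\mu_0}{\sqrt{\mu_0(1-\mu_0)}}.$$
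Let $p_t$ be the $t$-step transition kernel of the walk on $\mathbb Z^2$. For weak sensors, the probe thresholds the Berger–Lacoin statistic

$$W=\sum_{\substack{1\le t_0\le H\\ 1\le t_j-t_{j-1}\le u}}\ \sum_{x_0,\dots,x_q\in Q}\ \prod_{j=1}^q p_{t_j-t_{j-1}}(x_j-x_{j-1})\prod_{j=0}^q\xi(t_j,x_j). \tag{4}$$

This statistic rewards chains of high readings that one walker could have produced. The integers $H,u,q$ are chosen in Appendix A.

**Proposition 1.** (Probe). For each $\eta\in(0,1)$ there are $c_0,C_0>0$, depending only on $\eta$, with the following property. Suppose that

$$\Lambda\le c_0\qquad\text{or}\qquad \log d\ge 2\pi\Lambda+C_0\sqrt{(1+\Lambda)\log(2+\Lambda)}. \tag{5}$$

Then there are integers $\ell,\tau$ with $\ell^2\le d$ and $2\ell\le\tau\le\ell^2/v$, and a possibly randomized test that uses $\tau$ steps of readings on $Q$, such that for all large $N$:

(a) With no target, the test is positive with probability at most $\eta$.

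(b) If the target starts in the *core* of $Q$, the test is positive with probability at least $1-\eta$.

(c) For each integer $t\ge1$, the walk on $\mathbb Z^2$ satisfies $\big\|\max_{s\le\tau t}|X_s-X_0|\big\|_{L^{400}}\le\eta\ell\sqrt t$.

Here either $\ell=1$ and the core is $Q$, or $4$ divides $\ell$ and the core is the central square of side $\ell/2$.

For the second layer, we measure distance in *units* of $\ell$ cells and time in *rounds* of $\tau$ steps. The team moves as a rigid formation, whose position is the lower-left cell of its square. Surplus agents move with it, and their readings are ignored. In one round the team either probes or translates by at most one unit. Since $\tau\ge2\ell$, this is a local policy, and the agents stay in distinct cells.

Set
$$M=10^6,\qquad R=2^{30},\qquad \eta=R^{-100},\qquad R_k=R^{10^k}\quad(k\ge0).$$
A radius $r$ has *level* $k$ if $R_k\le r<R_{k+1}$. These constants are chosen only to make the proof simple.

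---

**Algorithm 1** Multi-agent search for a moving target

**Input:** The probe of Proposition 1, and an integer memory length $s$.

**Output:** The keep sets.

**Main loop:** Run Scan$(R,\infty)$ repeatedly.

**Keep set:** Between round-times $t$ and $t+1$, keep all cells within $3s$ units of the team if $t\ge2s$ and a main-loop scan ended during $[t-s,t]$. Otherwise keep no cell.

**Scan$(r_0,r_1)$:** Let $z$ be the current position. Run Pass$(z,r)$ for $r=r_0,2r_0,4r_0,\dots,r_1$. Return *yes* as soon as a pass does, and *no* if none does.

**Pass$(z,r)$:** Let $k$ be the level of $r$. Perform the following *sweep* $Mr$ times, then return *no*.

1. Draw a uniform lattice offset $U$ of sup-norm at most $3r$ units. Travel to $z+U$ in exactly $7r$ rounds.
2. Run Check$_k$. If it returns *yes*, the pass returns *yes* at once. Otherwise move one unit to the right.
3. Repeat step 2 until it has been done $r$ times or has used at least $4r$ rounds in total.

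**Check$_k$:** Probe. Then, for $j=0,\dots,k-1$, run Scan$(R_j,R_j^2)$ ten times. If the probe is negative or a scan returns *no*, stop, go straight back to where the check began, and return *no*. Otherwise return *yes*.

---

The recursion is well founded, because Check$_k$ calls only checks of lower level. A check confirms a sighting by finding the target again at larger and larger scales. A false sighting is dismissed in constant expected time, whereas a true one survives all scales with probability at least $1/2$.

## 4. PERFORMANCE ANALYSIS

We first give the guarantee for large teams. From now on, $c_0$ and $C_0$ are the absolute constants that correspond to $\eta=R^{-100}$.

**Theorem 1.** (Large teams). Assume (5). For each $\delta$ there is a memory length $s$, depending only on $\delta$, such that for all large $N$, Algorithm 1 is local, satisfies (2), has resolution $C_\delta d$, and has
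$$T_\pi\le L(\pi)\le C_\delta\,\frac nv. \tag{6}$$
The bound holds for every initial cell of the target.

The proof is in Appendix B. Linear growth in $n$ is optimal, since in its first $n/(4d)$ steps any team meets the target with probability at most $1/4$.

We next turn to small teams. For a suitable absolute constant $C_1\ge2\pi$, define $\rho>0$ by
$$\rho^2=\frac{\log d+\log\log(3d)+C_1}{2\pi\Lambda}. \tag{7}$$

**Theorem 2.** (Small teams). Suppose $\rho<1$. The following statements hold for all large $N$.

(1) Every policy, local or not, has
$$T_\pi\ge\frac{(1-\rho)^2}{16}\cdot\frac{n^2}{\kappa d}. \tag{8}$$
Agents that never move achieve $T_\pi\le C_\delta\, n^2/(\kappa d)$.

(2) Every policy of resolution $m$ satisfies, at every step $t$,
$$\mathbb P[X_t\in\mathcal K(t)]\le\frac{10}{1-\rho}\sqrt{\frac mn}. \tag{9}$$
In particular, $L(\pi)=\infty$ unless the keep set may cover a constant fraction of the grid.

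The proof is in Appendix C. The two theorems together answer Problem 2.

**Corollary 1.** (Critical team size). If $\Lambda\le c_0$, then $d_c=1$. As $\Lambda\to\infty$, uniformly in $v,\mu_0,\mu_1$,
$$2\pi\Lambda-\log\Lambda-C\ \le\ \log d_c\ \le\ 2\pi\Lambda+C\sqrt{\Lambda\log\Lambda}. \tag{10}$$

*Proof.* Theorem 1 gives the first claim and the upper bound. If $d\le c\,e^{2\pi\Lambda}/\Lambda$ with $c$ small, then $\rho<1$, and (9) gives the lower bound. ∎

By (10), the ability of a team to follow a target is governed by $\kappa\log d$, although its total signal-to-noise ratio per step is $\kappa d$. To leading order in the exponent, halving the contrast $\mu_1-\mu_0$ raises the required team size to the fourth power.

Limits on the agents' motion do not affect the leading constant. Theorem 1 uses only local moves, while Theorem 2 allows teleportation. For fixed $\rho<1$, movement and adaptivity together improve the detection time by at most a constant factor.

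Two other features of the model do matter.

**Proposition 2.** (Shared cells and dimension).

(1) If agents may share a cell and receive independent readings there, then $O(1/\kappa)$ agents achieve the conclusions of Theorem 1.

(2) Consider the analogous model on $(\mathbb Z/N\mathbb Z)^3$, and fix any $d,m,v,\mu_0,\mu_1,\delta$. For all large $N$, every policy of resolution $m$ has $L(\pi)=\infty$.

The proof is in Appendix D. For fixed $v$, the distinct-cell rule therefore turns a team size at most linear in $1/\kappa$ into one exponential in $1/\kappa$.

## 5. CONCLUSION & FUTURE WORK

Noisy search for a planar random walker has a critical team size $\exp((2\pi+o(1))v/\kappa)$. Larger teams find the target in linear time and follow it indefinitely. Smaller teams need quadratic time to detect it and cannot follow it.

The results leave open the lower-order window in (10). They concern one target on a periodic grid, and the algorithm uses the model parameters. Its constants are far too large for direct use, and we report no simulations. Practical policies that reach the threshold, and extensions to several targets, remain to be found.

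## Appendix A. PROOF FOR PROPOSITION 1

For independent centered variables $Z_i$ and $p\ge2$, the inequality of Rosenthal (1970) states that
$$\mathbb E\Big|\sum Z_i\Big|^p\le C_p\Big[\Big(\sum\mathbb EZ_i^2\Big)^{p/2}+\sum\mathbb E|Z_i|^p\Big].$$
Applying it to each coordinate of the walk, together with Doob's inequality, gives for $t\ge1$
$$\Big\|\max_{s\le\tau t}|X_s-X_0|\Big\|_{L^{400}}\le C\big[(v\tau)^{1/2}+(v\tau)^{1/400}\big]\sqrt t. \tag{A.1}$$

*Small $\Lambda$:* Take $\ell=1$ and $\tau=\lceil C_\eta/\kappa\rceil\ge2$. Compare the average reading with $(\mu_0+\mu_1)/2$. Hoeffding's inequality gives (a) and (b). Since $v\tau\le(C_\eta+9)\Lambda$, both (c) and $\tau\le1/v$ hold when $c_0$ is small.

*Intermediate $\Lambda$:* Below we treat $\Lambda\ge\Lambda_0$, for a large $\Lambda_0$ that depends only on $\eta$. If $c_0<\Lambda<\Lambda_0$, replace each reading, with a suitable probability, by an independent Bernoulli$(\mu_0)$ bit. This raises $\Lambda$ to $\Lambda_0$. A bounded team then suffices, and (5) provides one if $C_0$ is large.

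*Parameters for large $\Lambda$:* The Fourier multiplier of the walk is
$$\lambda(k)=1-v\,e(k)\in[0,1],\qquad e(k)=1-\tfrac12(\cos k_1+\cos k_2)\le\tfrac14|k|_2^2. \tag{A.2}$$
Hence $p_t(x)\le p_t(0)$, and $p_t(0)$ is nonincreasing in $t$. Put
$$\Gamma(u)=\sum_{t=1}^u\sum_xp_t(x)^2=\sum_{t=1}^up_{2t}(0).$$
Fourier inversion gives
$$p_{2t}(0)\ge\frac1{4\pi^2}\int_{|k|_2\le2}\Big(1-\frac{v|k|_2^2}4\Big)^{2t}dk=\frac{1-(1-v)^{2t+1}}{\pi v(2t+1)}.$$
Summing over $1/v\le t\le u$ yields
$$\Gamma(u)\ge\frac{\log(vu)-C}{2\pi v}. \tag{A.3}$$

Make the following choices.

- Let $\varepsilon=\sqrt{(\log\Lambda)/\Lambda}$ and $q=\lceil4(\log\Lambda)/\varepsilon\rceil$.
- Let $u$ be the least integer with $\kappa\Gamma(u)\ge1+\varepsilon$, and write $\Gamma=\Gamma(u)$.
- Let $\ell$ be the least multiple of $4$ with $\ell^2\ge200^qvu$.
- Let $H=\lceil\eta_1\ell^2/v\rceil$ and $\tau=H+qu$, where $\eta_1>0$ is small and depends only on $\eta$.

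For large $\Lambda$ we have $\kappa\le v$, $\kappa\Gamma\le2$, $u\ge\Gamma\ge1/\kappa$, and $2\ell\le\tau\le2H\le\ell^2/v$. Applying (A.3) at $u-1$ gives
$$\log\ell^2\le2\pi\Lambda(1+\varepsilon)+q\log200+C\le2\pi\Lambda+C\sqrt{\Lambda\log\Lambda}.$$
Thus $\ell^2\le d$. By (A.1), we can choose $\eta_1$ so that (c) holds, and so that a target starting in the core leaves $Q$ within $\tau$ steps with probability at most $\eta/2$. Monotonicity of $p_t(0)$ also gives
$$G:=\sum_{t=1}^up_t(0)\le1+2\Gamma\le3\Gamma. \tag{A.4}$$

Put $\beta=\sqrt\kappa$, $A=\beta^{q+1}H\Gamma^q$ and $B=H\ell^2\Gamma^q$. The test is positive when $W\ge A/2$. Our choices give
$$\frac{A^2}B=\frac{\kappa H}{\ell^2}(\kappa\Gamma)^q\ge\frac{\eta_1}\Lambda e^{\varepsilon q/2}\ge\eta_1\Lambda. \tag{A.5}$$

*Proof of (a):* Without a target, the monomials in (4) are centered and orthonormal. Hence $\mathbb E_0W^2\le B$. Chebyshev's inequality and (A.5) prove (a).

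*Proof of (b):* Write $\xi(t,x)=\beta\mathbf 1\{X_t=x\}+\zeta(t,x)$. Given the path $X$, the variables $\zeta$ are independent and centered. Their variance is $1$ off the path and at most $3$ on it.

Expand $W=\sum_IW^I$ over $I\subseteq\{0,\dots,q\}$. In $W^I$, the $j$th factor $\xi$ is replaced by $\omega_j$, where $\omega_j(t,x)=\beta\mathbf 1\{X_t=x\}$ for $j\in I$ and $\omega_j=\zeta$ otherwise. In (i) and (ii), all moments are conditional on $X$.

(i) *$I$ is empty.* The monomials are orthogonal. Chains that avoid the path contribute at most $B$ to the second moment. Chains whose $j$th point lies on the path contribute at most $3^{q+1}H\Gamma^q$. Therefore
$$\mathbb E(W^\emptyset)^2\le B+(q+1)3^{q+1}H\Gamma^q\le2B.$$

(ii) *$I$ is neither empty nor full.* Define $F_q=1$ and
$$F_{j-1}(t,x)=\sum_{a=1}^u\sum_{y\in Q}p_a(y-x)\,\omega_j(t+a,y)\,F_j(t+a,y).$$
Then $W^I=\sum_{t\le H}\sum_{x\in Q}\omega_0(t,x)F_0(t,x)$. The variable $F_j(t,x)$ uses only noise from times in $(t,t+qu]$. Consequently, the products $\zeta(t,x)F_j(t,x)$ are orthogonal for distinct $(t,x)$.

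Let $b_j^2=\sup_{t,x}\mathbb EF_j(t,x)^2$. If $j\notin I$, orthogonality gives $b_{j-1}\le\sqrt{3\Gamma}\,b_j$. If $j\in I$, the triangle inequality, (A.4) and $\kappa\Gamma\le2$ give $b_{j-1}\le\beta Gb_j\le5\sqrt\Gamma\,b_j$. Thus $b_j^2\le(25\Gamma)^{q-j}$.

Suppose first that $0\in I$. Then $W^I$ is a sum of $H$ centered terms, each of variance at most $\kappa b_0^2$. Terms more than $qu$ apart are independent, so
$$\mathbb E(W^I)^2\le3quH\kappa(25\Gamma)^q. \tag{A.6}$$

Suppose instead that $i=\min I\ge1$. Let $\tilde b_j^2=\sup_t\sum_{x\in Q}\mathbb EF_j(t,x)^2$. The triangle and Cauchy–Schwarz inequalities give
$$\tilde b_{i-1}\le\beta\sum_{a=1}^u\sqrt{p_{2a}(0)}\;b_i\le\beta\sqrt{u\Gamma}\,b_i.$$
Orthogonality gives $\tilde b_{j-1}^2\le3\Gamma\tilde b_j^2$ for $1\le j<i$, and also $\mathbb E(W^I)^2\le3H\tilde b_0^2$. Hence (A.6) holds again.

There are fewer than $2^{q+1}$ such sets $I$. Since $\kappa u\le\ell^2/200^q$, the sum of their terms has second moment at most
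$$12q\,100^q\kappa uH\Gamma^q\le12q\,2^{-q}B\le B.$$

(iii) *$I$ is full.* If the target stays in $Q$, then $W^I=\sum_{t_0=1}^HS_{t_0}$, where
$$S_{t_0}=\beta^{q+1}\sum_{1\le t_j-t_{j-1}\le u}\ \prod_{j=1}^qp_{t_j-t_{j-1}}(X_{t_j}-X_{t_{j-1}}).$$
We now take moments over the unconditioned walk. Independence of its increments gives $\mathbb ES_{t_0}=A/H$. By (A.4), $0\le S_{t_0}\le3^qA/H$. Terms more than $qu$ apart are independent, so
$$\operatorname{Var}\Big(\sum_{t_0}S_{t_0}\Big)\le\frac{3qu\,3^q}HA^2\le\frac{3q\,3^q}{\eta_1200^q}A^2.$$

By (i)–(iii), (A.5) and Chebyshev's inequality, $\mathbb P[W<A/2]\le\eta/2+o(1)$ as $\Lambda\to\infty$, uniformly in the other parameters. This proves (b). ∎

## Appendix B. PROOF FOR THEOREM 1

We use units and rounds throughout, and write $\|\cdot\|_p$ for the $L^p$ norm. Every statement about a routine is conditional on the entire past at its start, including the target's path so far. By Proposition 1(c), the target's maximal displacement $\zeta_t$ over the next $t$ rounds satisfies
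$$\|\zeta_t\|_{400}\le\eta\sqrt t. \tag{B.1}$$

Give each agent an independent Bernoulli$(\mu_0)$ *background bit* at every step, to serve as its reading when it is off the target. The *null run* of a routine uses only these bits. It is independent of the target's motion. It agrees with the actual run until the first *contact*, when the target lies in the team's square during a probe.

### B.1 Durations and false answers

We first show by induction that Check$_k$ lasts at most $\sqrt{R_k}$ rounds, including a return to its start. This is clear for $k=0$. If it holds at the levels involved, then:

- A sweep of radius $r$ lasts at most $12r$ rounds and stays within $5r$ of $z$. If it fails, it ends within $4r$ of $z$, so the travel time allowed for the next sweep is sufficient.
- A pass lasts at most $12Mr^2$ rounds and directly calls at most $Mr^2$ checks.
- A scan up to radius $r$ lasts at most $16Mr^2$ rounds, and its passes call at most $2Mr^2$ checks.

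Thus Check$_k$ lasts at most $2(1+160M\sum_{j<k}R_j^4)\le R_{k-1}^5=\sqrt{R_k}$ rounds, which closes the induction.

Call a *yes* from Check$_k$ *misleading* if the target is then more than $3\sqrt{R_k}$ away from the team. The same term applies to the resulting *yes* of the calling pass and scan.

**Lemma 1.**

(a) In the null run, let $Y$ be the duration of Check$_k$ after its first round, including a return to its start whatever the answer. Then $\mathbb E_0Y\le1/100$.

(b) Without a target, a pass of radius $r$ returns *yes* with probability at most $r^{-7}$. With a target anywhere, it returns a misleading *yes* with probability at most $r^{-7}$.

*Proof.* Let $\alpha_k$ be the probability that the null run of Check$_k$ returns *yes*. We claim that $\alpha_k\le R_k^{-100}$. For $k=0$, this is Proposition 1(a). Check$_{k+1}$ consists of Check$_k$ followed by ten scans, so
$$\alpha_{k+1}\le\alpha_k(2MR_k^4\alpha_k)^{10}\le R_k^{-1050}\le R_{k+1}^{-100}.$$

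A check reaches its level-$j$ scans with probability $\alpha_j$. If it goes no further than that level, it lasts at most $R_j^5$ rounds. Hence $\mathbb E_0Y\le\sum_jR_j^{-95}$, which proves (a).

For (b), put $t=\sqrt{R_k}$. A *yes* without contact has probability at most $\alpha_k$. If there is a contact and $\zeta_t\le t/2$, the final distance is at most $1+2t\le3t$. By (B.1), $\mathbb P[\zeta_t>t/2]\le R_k^{-100}$. So each check is misleading with probability at most $2R_k^{-100}\le2r^{-10}$. A union bound over the $Mr^2$ checks gives both claims. ∎

### B.2 Finding the target

Let $(\mathrm H_k)$ be the statement that Check$_k$, started with the target in the core, returns *yes* with probability at least $1/2$.

**Lemma 2.** Assume $(\mathrm H_k)$, and let $r$ have level $k$. A sweep that starts with the target within $r$ of $z$ returns *yes* with probability at least $1/(2048r)$.

*Proof.* Consider the null run of the sweep, continued after any *yes* as if the answer had been *no*. Number its checks $0,1,\dots$, and let $Y_0,Y_1,\dots$ be their extra durations as in Lemma 1(a). These variables are i.i.d. The sequence $(Y_i)$, the offset $U$ and the target's motion are mutually independent.

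Measure time from the first check. Check number $j$ starts at position $z+U+(j,0)$ and at time $\theta_j=2j+\sum_{i<j}Y_i$. Let $x(\cdot)$ be the target's path, lifted to the plane so that it is within $r$ of $z$ at the start of the sweep.

Put $J=\min\{r,\lfloor N/(4\ell)\rfloor\}$. For $0\le j<J$, let $\mathcal B_j$ be the event that all of the following hold:

(i) $Y_{j-1}+\dots+Y_{j-i}\le i/2$ for all $1\le i\le j$;

(ii) $|x(\theta_j)-x(\theta_j-t)|\le\lceil t\rceil/30$ for all $0\le t\le\theta_j$;

(iii) $|x(\theta_j)-z|\le3r/2$.

Averages of i.i.d. variables form a reverse martingale. By Doob's inequality, (i) fails with probability at most $2\mathbb E_0Y\le1/50$. Given $\theta_j$, the reversed increments of the target form the same random walk. Applying (B.1) at dyadic times shows that (ii) fails with probability at most $\sum_{m\ge0}60\eta2^{-m/2}$. On (i), at most $10r$ rounds have passed since the sweep began, so (iii) adds a failure probability of at most $7\eta$. Hence $\mathbb P[\mathcal B_j]\ge1/2$. Also, (i) gives $\theta_j<4r$, so the sweep's time limit does not intervene.

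Let $\mathcal A_j$ be the event that $\mathcal B_j$ holds and the target is in the core at time $\theta_j$. We bound its probability by conditioning on everything except $U$.

- Suppose $J=r$. By (iii), at least $\ell^2/4$ of the $(6r\ell+1)^2$ offsets put the target in the core. The conditional probability is at least $1/(196r^2)$.
- Suppose $J<r$. Then $r>N/(4\ell)$, so $6r\ell+1\ge N$. Each residue of $U$ modulo $N$ has probability at least $1/(4N^2)$. The conditional probability is at least $\ell^2/(16N^2)$, and $J\ge N/(8\ell)$.

In both cases, $\sum_{j<J}\mathbb P[\mathcal A_j]\ge1/(1024r)$.

We claim that on $\mathcal A_j$, the target is outside the team's square throughout all earlier checks, including their starting instants. The point $x(\theta_j)$ lies at least $i-3/4$ to the right of the square at which check $j-i$ starts. By (i), the team moves at most $\lfloor i/2\rfloor$ during that check. This leaves a horizontal gap of at least $i/8$.

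That check starts at most $3i$ rounds before $\theta_j$. By (ii), the target is within $i/10$ of $x(\theta_j)$ throughout it. So the horizontal offset from any sensed cell to the target is positive. It is also at most $2i+1<N/\ell$, so periodicity creates no contact. This proves the claim.

The events $\mathcal A_j$ are therefore disjoint. On each of them, the actual sweep has either returned *yes* already, or starts check $j$ with the target in the core. Apply $(\mathrm H_k)$ at the first check that starts with the target in the core. Its starting time is a stopping time, so the lemma follows. ∎

**Lemma 3.** Suppose that a scan starts at distance $D$ from the target, and that $(\mathrm H_k)$ holds at all its levels. Let $r_*$ be its least radius with $r_*\ge4D$. Then the scan reaches the pass of radius $2^mr_*$ with probability at most $(2\cdot2^{-m/2})^{400}$.

*Proof.* Consider one pass of radius $r$. Let $D_0$ and $D_1$ be the target's distances from $z$ at its start and end. Put
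$$\Phi=\max(r,4D_0),\qquad \Phi'=\max(2r,4D_1)\,\mathbf 1\{\text{the pass returns no}\}.$$
Let $\zeta=\zeta_{12Mr^2}$, so that $\|\zeta\|_{400}\le r/100$.

If $D_0\ge r/2$, then $\Phi'\le\Phi+4\zeta$. If $D_0<r/2$, then $\Phi'\le2r\mathbf 1\{\text{no}\}+4\zeta$, and Lemma 2 gives
$$\mathbb P[\text{no}]\le\mathbb P[\zeta>r/2]+\Big(1-\frac1{2048r}\Big)^{Mr}\le50^{-400}+e^{-488}\le2^{-400}.$$
In both cases, $\|\Phi'\|_{400}\le\sqrt2\,\Phi$.

Set $\Phi=0$ for passes that are not reached. At most $4Mr_*^2$ rounds precede the pass of radius $r_*$, so its $\Phi$ has norm at most $2r_*$. After $m$ more passes, the norm is at most $2^{1+m/2}r_*$. If that pass is reached, its $\Phi$ is at least $2^mr_*$. Markov's inequality completes the proof. ∎

**Lemma 4.** $(\mathrm H_k)$ holds for every $k$.

*Proof.* We use induction on $k$. With probability at least $1-2\eta$, the initial probe is positive and ends with the target within distance $2$.

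Consider a subsequent scan of level $j<k$ that starts within $3\sqrt{R_j}\le R_j/4$ of the target. By Lemma 3, it returns *no* with probability at most $(2/\sqrt{R_j})^{400}$. By Lemma 1, it is misleading with probability at most $2R_j^{-7}$. These two probabilities sum to at most $1/R_j$. Otherwise the scan returns *yes* within $3\sqrt{R_j}$ of the target, and the same argument applies to the next scan.

The total failure probability is at most $2\eta+\sum_j10/R_j\le1/2$. ∎

### B.3 Following the target

Consider a main-loop scan. Let $D$ and $D'$ be the distances from the team to the target at its start and end. Put $V=\max(R,4D)$ and $V'=\max(R,4D')$.

By Lemmas 3 and 4, the scan ends almost surely. Its last radius $\hat r$ and its duration $\sigma$ satisfy
$$\|\hat r\|_4\le CV,\qquad\|\sigma\|_2\le CV^2. \tag{B.2}$$
Let $\mathcal M_r$ be the event that it ends with a misleading *yes* at radius $r$. Summing over dyadic $r\ge R$, we have
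$$D'\le3\sqrt{\hat r}+\sum_r\mathbf 1_{\mathcal M_r}\,(D+5r+\zeta_{16Mr^2}).$$
Use Lemma 1, (B.1), and Hölder's inequality with $\frac14=\frac15+\frac1{20}$ to get
$$\|D'\|_4\le C\sqrt V+\sum_rr^{-7/5}(D+6r).$$
Hence $\|V'\|_4\le V/8+C\sqrt V$. This is always at most $CV$. It is at most $V/2$ when $V$ exceeds an absolute constant $V_*\ge R$.

Call the end of a main-loop scan a *fix* if $V'\le V_*$. Let $V_i$ and $\sigma_i$, for $i\ge0$, refer to successive scans. Let $I$ be the first $i\ge1$ with $V_i\le V_*$. The contraction just proved gives $\|V_i\mathbf 1\{i<I\}\|_4\le C2^{-i}V_0$. By (B.2), the time $\Theta$ to the next fix satisfies
$$\|\Theta\|_2\le\sum_{i\ge0}\|\sigma_i\mathbf 1\{i<I\}\|_2\le C\sum_{i\ge0}\|V_i\mathbf 1\{i<I\}\|_4^2\le CV_0^2. \tag{B.3}$$

Initially $V_0\le CN/\ell$, and after each fix (B.3) applies with $V_0\le V_*$. Decomposing according to the last fix before time $t$ gives
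$$\mathbb P[\text{no fix in }[t-s,t]]\le\frac{C(N/\ell)^4}{t^2}+\sum_{g>s}\frac C{g^2}\le\frac{C(N/\ell)^4}{t^2}+\frac Cs. \tag{B.4}$$

*Bounding $L(\pi)$:* Take $s\ge V_*$. By (B.1), except with probability $C/\sqrt s$, the target's maximal displacement during $[t-s,t+1]$ is at most $s/2$. Suppose this holds and there is a fix in $[t-s,t]$. Then throughout $[t,t+1]$, the target's distance from the team is at most $V_*/4+(s+1)+s\le3s$. If $t\ge2s$, it lies in the keep set.

Choose $s$ large in terms of $\delta$. By (B.4), the failure probability is at most $\delta$ for all $t\ge C_\delta(N/\ell)^2$ rounds. Since $\tau\le\ell^2/v$, this proves the bound on $L(\pi)$ in (6). The keep set has at most $(6s\ell+1)^2\le49s^2d$ cells.

*Bounding the labeling error:* Suppose there is no target. By Lemma 1, each main-loop scan ends with probability at most $\sum_rr^{-7}\le1/2$, and
$$\mathbb E_0[\sigma\mathbf 1\{\sigma<\infty\}]\le\sum_r16Mr^{-5}\le1.$$
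So the last time at which a main-loop scan ends, taken as zero if none does, has mean at most $2$. A nonempty keep set requires this time to be at least $s$. Taking $s\ge2/\delta$ proves (2). ∎

## Appendix C. PROOF FOR THEOREM 2

We bound the second moment of the likelihood ratio. The difficulty is that the policy can place its sensors wherever the posterior is largest. The following lemma handles all placements at once. Let $P$ be the transition operator on $\mathcal G$, and let $\mathbf 1_y$ be the indicator of cell $y$.

**Lemma 5.** There is a translation-invariant Hilbert seminorm $\|\cdot\|_*$, vanishing on constants, such that for every $f:\mathcal G\to\mathbb R$ and every set $\mathbf a$ of $d$ distinct cells,
$$\Big(\sum_{x\in\mathbf a}f(x)^2\Big)^{1/2}\le\frac{\sqrt d}n\Big|\sum_xf(x)\Big|+\|f\|_*. \tag{C.1}$$
Moreover, $h(t)=\|P^t\mathbf 1_0\|_*^2$ satisfies $\kappa\sum_{t\ge1}h(t)\le\rho^2$.

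*Proof.* Let $\hat f(k)=\sum_xf(x)e^{-ik\cdot x}$ for $k\in(2\pi/N)\mathbb Z^2\cap(-\pi,\pi]^2$. Put $k_0=(d\log(3d))^{-1/2}$ and $\omega(k)=\min(1,|k|_2/k_0)$. Define
$$\|f\|_*^2=\frac{1+dk_0^2}n\sum_{k\ne0}\omega(k)|\hat f(k)|^2.$$

Split $f$ into its mean, a part $f_{\rm lo}$ with frequencies $0<|k|_2\le k_0$, and a remainder $f_{\rm hi}$. Let $A_{\rm lo}^2$ and $A_{\rm hi}^2$ be the corresponding parts of $n^{-1}\sum_k\omega|\hat f|^2$. Parseval's identity gives $\|f_{\rm hi}\|_2=A_{\rm hi}$.

There are at most $8j$ frequencies of sup-norm $2\pi j/N$. Hence $n^{-1}\sum_{0<|k|_2\le k_0}1/\omega(k)\le k_0^2$, and Cauchy–Schwarz gives $\|f_{\rm lo}\|_\infty\le k_0A_{\rm lo}$. Because the cells of $\mathbf a$ are distinct,
$$\|f_{\rm hi}+f_{\rm lo}\|_{\ell^2(\mathbf a)}\le A_{\rm hi}+\sqrt d\,k_0A_{\rm lo}\le\|f\|_*.$$
This proves (C.1).

In the notation of (A.2), $1/e(k)\le4/|k|_2^2+C$, so
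$$\sum_{t\ge1}\lambda(k)^{2t}=\frac{\lambda(k)^2}{1-\lambda(k)^2}\le\frac1{2v\,e(k)}\le\frac2{v|k|_2^2}+\frac Cv. \tag{C.2}$$

The function $\omega(k)/|k|_2^2$ decreases with $|k|_2$. At a frequency off the coordinate axes, bound it by its average over the adjacent lattice square toward the origin. The axes contribute at most $\pi^{-2}\sum_jj^{-2}=1/6$ to the normalized sum. Therefore
$$\frac1n\sum_{k\ne0}\frac{\omega(k)}{|k|_2^2}\le\frac16+\frac1{4\pi^2}\int_{|k|_2\le\pi\sqrt2}\frac{\omega(k)}{|k|_2^2}\,dk\le\frac{\log(1/k_0)}{2\pi}+C.$$
Combining these bounds gives
$$\sum_{t\ge1}h(t)\le\Big(1+\frac1{\log(3d)}\Big)\frac{\log d+\log\log(3d)+C}{2\pi v}\le\frac{\rho^2}\kappa$$
for a large enough $C_1$. ∎

*The likelihood ratio:* Let $X_0$ have law $\nu$, either uniform or a point mass, and put $\beta=\sqrt\kappa$. The likelihood ratio of one reading is $1+\beta\xi$. Define the unnormalized filter by
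$$w_1=P\nu,\qquad f_t(x)=w_t(x)\big(1+\beta\xi(t,x)\mathbf 1\{x\in\mathbf a_t\}\big),\qquad w_{t+1}=Pf_t.$$
For any event $\mathcal E$ determined by the policy's history up to step $t$,
$$\mathbb P[\mathcal E,\ X_t=x]=\mathbb E_0[\mathbf 1_{\mathcal E}f_t(x)]. \tag{C.3}$$
Thus $Z_t=\sum_xf_t(x)$, with $Z_0=1$, is the likelihood ratio of the history. Unrolling the recursion gives
$$w_t=P^t\nu+\beta\sum_{s<t}\sum_{y\in\mathbf a_s}\xi(s,y)\,w_s(y)\,P^{t-s}\mathbf 1_y. \tag{C.4}$$
Both $\mathbf a_s$ and $w_s$ are determined before the readings of step $s$. The coefficients $\mathbf 1\{y\in\mathbf a_s\}\xi(s,y)w_s(y)$ are therefore centered and orthogonal under $\mathbb P_0$.

Fix a horizon $T$, and define
$$\sigma_t=\sup_\pi\mathbb E_0\sum_{x\in\mathbf a_t}w_t(x)^2,\qquad \chi^2=\kappa\sum_{t\le T}\sigma_t.$$
Orthogonality gives $\mathbb E_0Z_t^2\le1+\chi^2$ for every policy and every $t\le T$. By (C.1) and (C.4),
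$$\sqrt{\sigma_t}\le\frac{\sqrt{d(1+\chi^2)}}n+\Big(\|P^t\nu\|_*^2+\kappa\sum_{s<t}\sigma_sh(t-s)\Big)^{1/2}.$$
Take the Euclidean norm over $t\le T$ and multiply by $\sqrt\kappa$. Lemma 5 yields
$$\chi\le\frac{\sqrt{\kappa dT}}n(1+\chi)+b_\nu+\rho\chi,$$
where $b_\nu=0$ for uniform $\nu$ and $b_\nu=1$ for a point mass. Consequently,
$$T\le\frac{(1-\rho)^2n^2}{16\kappa d}\quad\Longrightarrow\quad \chi\le\frac13+\frac{4b_\nu}{3(1-\rho)}. \tag{C.5}$$

*Bounding $T_\pi$ from below:* For uniform $\nu$ and $T$ as in (C.5), we have $\mathbb E_0(Z_T-1)^2\le1/9$. The two laws of the history are then within total variation distance $1/6$. The error probabilities of any test sum to at least $5/6>2\delta$. This proves (8).

*Motionless agents:* Keep the agents on any $d$ cells, and sum their readings over $T$ steps. The target shifts the mean of this sum by $(\mu_1-\mu_0)dT/n$.

The spectral gap of $P$ is $v\sin^2(\pi/N)\ge4v/n$. So the time that the target spends on the $d$ cells has variance at most $2T(d/n)\cdot n/(4v)$. Since $\rho<1$ implies $\kappa\le v$, the sum of readings has variance at most $dT$ under both laws. By Chebyshev's inequality, $T=\lceil Cn^2/(\delta\kappa d)\rceil$ suffices.

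*Bounding the keep set's success probability:* Let $\nu$ be a point mass, and take $T=\lceil n^{3/2}\rceil$. For large $n$, (C.5) applies and gives $1+\chi^2\le5/(1-\rho)^2$.

Put $g(t)=\|P^t\mathbf 1_0-1/n\|_2^2$. By (C.2), $\sum_{t\ge1}g(t)\le C(\log n)/v$, which is at most $T/n$ for large $n$. Separating the mean of $w_t$ in (C.4) gives
$$\sup_\pi\mathbb E_0\|f_t\|_2^2\le(1+\kappa)\Big[\frac{1+\chi^2}n+g(t)+\kappa\sum_{s<t}\sigma_sg(t-s)\Big].$$
Average this over $t\le T$ and use $\kappa\le9$. There is then a step $t_*\le T$ with
$$\sup_\pi\mathbb E_0\|f_{t_*}\|_2^2\le\frac{20(1+\chi^2)}n\le\frac{100}{(1-\rho)^2n}.$$
By (C.3) and Cauchy–Schwarz, (9) holds at step $t_*$ for every policy. By translation invariance, the same $t_*$ works for every known initial cell.

For $t\ge t_*$, condition on the history and the target's path up to step $t-t_*$. What remains is a $t_*$-step policy with a known initial cell, so (9) holds. For $t<t_*$, regard the stationary walk as having started $t_*-t$ steps earlier, with those earlier readings ignored. The same bound applies. ∎

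## Appendix D. PROOF FOR PROPOSITION 2

*Shared cells:* A stack of $\lceil C/\kappa\rceil$ agents on one cell can threshold its readings to produce one bit with both error probabilities at most $1/4$. Further randomization makes both exactly $1/4$. The stack then acts as one sensor with $\mu_0=1/4$ and $\mu_1=3/4$, for which $\Lambda<1$. By Theorem 1, an absolute number of such stacks suffices.

*Three dimensions:* Now $n=N^3$, and constants may depend on all the fixed parameters. Let $\varphi=(\mu_1-\mu_0)/(1-\mu_0)\in(0,1)$. Generate each reading as the maximum of a background bit and a *flash*, which occurs with probability $\varphi$ when the agent is on the target. Also record an independent flash, unseen by the policy, with probability $\varphi$ whenever $X_t\in\mathcal K(t)$.

Fourier inversion on this torus gives $\max_xP^t\mathbf 1_0(x)\le C(t^{-3/2}+1/n)$. Choose constants $t_1$ and $c$ such that
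$$(d+m)\sum_{t_1<t\le cn}\max_xP^t\mathbf 1_0(x)\le\tfrac12.$$

Condition on everything up to any stopping time. The sensor positions and keep sets that the policy would subsequently choose in the absence of flashes are independent of the target's future motion. With probability at least $1/2$, the target avoids all of them between $t_1+1$ and $cn$ steps later. Independently, all flash coins in the first $t_1$ steps fail with probability $(1-\varphi)^{2t_1}$. So with probability at least $b=\frac12(1-\varphi)^{2t_1}$, no flash occurs in the next $\lfloor cn\rfloor$ steps.

Apply this bound after each flash. Any window of $\lfloor cn\rfloor$ steps then contains at most $1/b$ flash times in expectation. Hence
$$\sum_{t\text{ in the window}}\mathbb P[X_t\in\mathcal K(t)]\le\frac1{\varphi b}.$$
For large $n$, every window therefore contains a step at which this probability is below $1-\delta$. Thus $L(\pi)=\infty$. ∎
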